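# Complete formulations of the capacitated arc routing problem need Θ(log K) integer variables per edge

Claude

*Autonomous unpublished manuscript*

## Abstract

The aggregated relaxation of the Capacitated Arc Routing Problem (CARP) has one integer variable per edge, which counts the deadheading traversals of that edge. Belenguer and Benavent asked how to obtain a complete formulation in these variables.

We show that none exists in general, even with the parity of the node degrees enforced, and we determine how many integer variables are missing. Call a mixed-integer model complete if its optimal solutions give exactly the optimal aggregated vectors. For instances with positive costs, at most $m$ edges and total demand at most $K$ vehicle loads, where $K\le m$ is large, the worst-case number of integer variables that a complete model needs is $\Theta(m\log K)$. The lower bound allows arbitrary convex constraints and any number of continuous variables. We also consider linear models that need only give the optimal value, for every positive cost vector. If their only discrete conditions are integrality and parity of the aggregated variables, they need $2^{\Omega(m^{1/3})}$ inequalities in the worst case. No result depends on a complexity assumption.

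### Scope and Purpose

A model that records only how often each street is traversed gives very good lower bounds for the CARP, but its integer solutions cannot always be split into vehicle routes. It is natural to hope that more valid inequalities, or a few more variables per street, would remove this defect. This paper proves that neither remedy works on all instances.

*Keywords:* Arc routing; Integer programming formulations; Lower bounds

## 1. Introduction

In the Capacitated Arc Routing Problem (CARP) of Golden and Wong [1], identical vehicles based at a depot must service the edges of an undirected graph that have positive demand. The load of each vehicle is limited, and the total cost is to be minimized.

Exact formulations use many integer variables. With $m$ edges and $K$ vehicles, the vehicle-indexed formulation [2] has order $mK$, and the transformations to node routing [3,4] have order $m^2$. Belenguer and Benavent [5] worked instead with one aggregated variable per edge. Their capacity, odd edge cutset and disjoint paths inequalities gave the optimal value on 47 of 87 instances. They noted that their model is only a relaxation, and left open how to derive a complete formulation in the same variables [5, Section 2]. Later exact methods combine aggregated inequalities with route variables [6,7]. A similar difficulty arises in split delivery routing [8].

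A related question has been answered for one vehicle. Carr and Simonetti [9] gave complexity-theoretic evidence that the Graphical Traveling Salesman Problem has no simple formulation whose only integer variables are the edge variables, and Walter [10] proved that it has none at all. There the obstacle is parity, and one further integer variable per node removes it.

General lower bounds on the number of integer variables come from the midpoint lemma of Lubin et al. [11] and, for models of limited size, from extension complexity [12–14]. The latter results mainly concern 0–1 problems, where one integer variable per coordinate is always enough. We know of no earlier bound for the CARP that excludes a constant number of integer variables per edge.

The purpose of this paper is to settle the question of [5]. We prove three results.

1. No system of constraints in the aggregated variables describes the feasible solutions, even together with integrality and parity. The counterexample is planar and has 14 edges, unit demands on its required edges and two vehicles (Theorem 2.1).

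2. Our main result is that a model whose optimal solutions give exactly the optimal aggregated vectors needs $\Omega(m\log K)$ integer variables in the worst case, for $m\ge K$ and $K$ large (Theorem 4.2). This holds whatever the variables mean and however many convex constraints are used. For positive costs the order is best possible (Theorem 2.2).

3. A linear model whose only discrete conditions are integrality and parity of the aggregated variables, and which gives the optimal value for all positive costs, needs $2^{\Omega(m^{1/3})}$ inequalities in the worst case (Theorem 5.1). This rests on a theorem of Braun and Pokutta [15], which extends that of Rothvoss [16].

Section 2 contains the definitions, the counterexample and the upper bound. Section 3 constructs a family of shortest paths and proves the counting result on which the main theorem depends. Section 4 turns this family into CARP instances, and Section 5 treats models that only give the optimal value.

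## 2. Aggregated variables and complete formulations

Let $G=(V,E)$ be a connected undirected graph with depot node 1. Each edge has a cost $c_e\ge0$ and a demand $d_e\ge0$, and the edges with $d_e>0$ are *required*. A *route* is a closed walk through the depot that services some of its edges, of total demand at most $C$. A feasible solution is a set of routes that services each required edge once. We write $K^*=\lceil\sum_e d_e/C\rceil$. The fleet is not limited, but the optimal solutions in our constructions all use $K^*$ vehicles. Logarithms are to base 2.

The *aggregated vector* $z$ of a solution gives, for each edge $e$, the number $z_e$ of traversals of $e$ without service. A vector is *feasible* if it is the aggregated vector of a feasible solution. It is *optimal* if, in addition, it minimizes $c\cdot z$ among feasible vectors.

For $z\in\mathbb Z_+^E$, let $H(z)$ be the graph with one copy of each required edge and $z_e$ further copies of each edge $e$. We call $z$ *even* if all degrees of $H(z)$ are even. Feasible vectors are even.

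A *model with $k$ integer variables* is a convex set $P\subseteq\mathbb R^E\times\mathbb R^p\times\mathbb R^k$, with $p$ arbitrary. Its *solutions* are the vectors $z$ such that $(z,u,w)\in P$ for some $u\in\mathbb R^p$ and $w\in\mathbb Z^k$. This covers every mixed-integer linear program in which $z$ is an affine function of the variables. Integrality of $z$ takes $|E|$ integer variables, and evenness takes $|V|$ more.

A model is *complete* for an instance if its minimum cost solutions are exactly the optimal vectors. This asks less than a description of all feasible vectors. The model may depend on the costs, break symmetries between vehicles, discard non-optimal solutions and admit infeasible ones of higher cost.

**Example 1:** Consider a planar graph on the nodes $1,\dots,11$, with unit costs and $C=5$. It has four *branches* leaving the depot,
$$1\text{–}2,\qquad 1\text{–}3\text{–}4\text{–}2,\qquad 1\text{–}6\text{–}5,\qquad 1\text{–}7\text{–}5,$$
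a ring $2\text{–}8\text{–}5\text{–}9\text{–}2$, and two pendant edges $(8,10)$ and $(9,11)$. The ring edges have demand 0 and the other ten edges have demand 1.

Every feasible vector is at least 1 on each pendant edge, and satisfies $z_{2,8}+z_{5,8}\ge2$ and $z_{2,9}+z_{5,9}\ge2$. Its cost is therefore at least 6. The routes
$$1,2,8,10,8,2,4,3,1\qquad\text{and}\qquad 1,6,5,9,11,9,5,7,1$$
give an optimal vector $z^1$, with $z^1_{2,8}=z^1_{5,9}=2$. Exchanging the two pendant edges between the vehicles gives an optimal vector $z^2$, with $z^2_{2,9}=z^2_{5,8}=2$. Their midpoint $z^*$ equals 1 on the ring and on the pendant edges, and 0 elsewhere. It is integer and even. □

**Theorem 2.1.** *In Example 1, the vector $z^*$ has optimal cost and satisfies every valid linear inequality, but no feasible vector $z$ satisfies $z\le z^*$. Moreover, $z^*$ belongs to every convex set that contains at least one optimal vector for each positive cost vector.*

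**Proof.** As the midpoint of $z^1$ and $z^2$, the vector $z^*$ has cost 6 and satisfies all valid inequalities. Any other $z\le z^*$ costs less than 6, so we need only show that $z^*$ is infeasible.

Suppose it is feasible. The depot has degree 4 in $H(z^*)$ and the total demand is 10. Hence there are exactly two routes, each with load 5. Each route traverses two whole branches and must service them, because $z^*$ is zero there. The half ring $2\text{–}8\text{–}5$ belongs to a single route, which must service $(8,10)$. The same holds for $2\text{–}9\text{–}5$ and $(9,11)$.

If one route takes both branches ending at node 2, parity at that node gives it neither half ring or both. The loads are then 4 and 6. Otherwise each route takes one branch to node 2, one branch to node 5 and one half ring. The loads are then $1+2+1=4$ and $3+2+1=6$. In both cases the capacity is exceeded.

Finally, $z^i$ becomes the only optimal vector when the costs of the two ring edges that it avoids are doubled. A convex set as in the statement thus contains $z^1$ and $z^2$, and so it contains $z^*$. □

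Additional integer variables are therefore unavoidable. A logarithmic number per edge is enough, by a standard encoding.

**Theorem 2.2.** *Every instance with $m$ edges and positive costs has a complete linear model with $m\lceil\log(4K^*+1)\rceil$ binary variables.*

**Proof.** In an optimal solution no route traverses an edge more than twice. Otherwise two deadheading copies could be removed, leaving a connected graph with even degrees.

Concatenating two routes whose total load is at most $C$ does not change $z$. When no such pair remains, all routes but at most one have load above $C/2$, so there are at most $2K^*$ routes. Thus optimal vectors satisfy $z_e\le4K^*$.

Write each $z_e$ in binary with $\lceil\log(4K^*+1)\rceil$ digits, and let $w$ be the vector of all the digits. For each 0–1 vector $\bar w$ that encodes an infeasible $z$, impose
$$\sum_{i:\bar w_i=0}w_i+\sum_{i:\bar w_i=1}(1-w_i)\ge1 .$$
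All solutions of this model are feasible, and they include all optimal vectors. □

## 3. A family of shortest paths

We construct a graph with $O(n)$ edges that contains $n$ shortest paths, called lines, of $L$ edges each. Choosing an initial segment of every line produces a load on the edges. We show that the average of two such loads is almost never close to a third.

The lines follow the rule for consistent digital segments of Christ et al. [17]. Layered graphs with similar unique shortest paths are used in [18,19]. The new ingredient is the count in Section 3.3.

Write $[a]=\{0,\dots,a-1\}$, and fix the constants
$$D=2^{96},\qquad \varepsilon=\frac1{4D^2},\qquad \theta=\frac{2^{16}}{\varepsilon}.$$
Let $L=D^{20\kappa}$, where $\kappa$ is a sufficiently large integer. Let $s$ be the largest power of two with $64s^3\le\varepsilon L$, and put $n=s^3L^3$. Then
$$\varepsilon L^4/512<n\le\varepsilon L^4/64. \tag{1}$$

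### 3.1. The lines

Let $\sigma$ be the permutation of $[L]$ that reverses the $\log L$ binary digits of its argument.

The graph $G_0=(V_0,E_0)$ has nodes $(a,h)$, with *layer* $a\in\{0,\dots,L\}$ and *position* $h\in[2L]^3$. For each $b\in\{0,1\}^3$, the nodes $(a,h)$ and $(a+1,h+b)$ are adjacent whenever both exist. This edge has *index* $a$ and cost
$$2L^2+\sigma(a)(b_1+b_2+b_3).$$
The graph is connected, and (1) gives $|V_0|+|E_0|\le80L^4\le\theta n$.

For a *slope* $j\in[s]^3$, define $\Delta_j(a)\in\mathbb Z^3$ by
$$\Delta_j(a)_i=|\{a'\in[a]:\ \sigma(a')<j_iL/s\}|,\qquad i=1,2,3 .$$
For $h\in[L]^3$, the *line* $(j,h)$ is the path through the nodes $(a,h+\Delta_j(a))$, $a=0,\dots,L$. Let $T$ be the set of these $n$ lines. We identify a line with its edge set.

**Lemma 3.1.**

(i) *Every initial segment of a line is the unique shortest path between its endpoints. Its cost depends only on its slope and its number of edges.*

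(ii) *Two distinct lines share at most $L^{1/3}$ edges.*

(iii) *For each line $t$ and each $e\in t$,*
$$\sum_{t'\ne t:\ e\in t'}|t\cap t'|\le\varepsilon L .$$

**Proof.** (i) A segment with $a$ edges costs less than $2L^2a+3L^2$. A path with the same endpoints that ever moves to a lower layer has at least $a+2$ edges, so it costs more. Any remaining path chooses, for each coordinate $i$, the $\Delta_j(a)_i$ indices in $[a]$ at which that coordinate increases. The unique cheapest choice takes the indices with the smallest values of $\sigma$, as the line does. The cost does not involve $h$.

(ii) Distinct lines of equal slope are disjoint. Consider lines of slopes $j\ne j'$, and assume $r=\|j-j'\|_\infty=j_i-j'_i$. The difference between their $i$th coordinates never decreases. It increases at each index $a$ with $\sigma(a)\in[j'_iL/s,\ j_iL/s)$.

This interval contains an interval $[q\lambda,(q+1)\lambda)$, with $q$ an integer and $\lambda\ge rL/(4s)$ a power of two. The indices that $\sigma$ maps into it form a residue class modulo $L/\lambda$. No increase can occur from the first common edge to the last, inclusive. Hence the number of common edges is at most
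$$L/\lambda\le4s/r\le L^{1/3}.$$

(iii) At most one line of each slope contains $e$, and at most $26r^2$ slopes are at distance $r$ from the slope of $t$. So the sum is at most $\sum_{r=1}^{s-1}26r^2\cdot4s/r\le52s^3\le\varepsilon L$. □

### 3.2. Regular selections

A *selection* is a vector $x\in[L]^T$. Its *load* $A(x)\in\mathbb Z^{E_0}$ is the sum, over all lines $t$, of the incidence vectors of the first $x_t$ edges of $t$.

The *scales* are the numbers $\ell=D^i$ with $7\kappa\le i\le19\kappa$, so that $L^{7/20}\le\ell\le L^{19/20}$. At scale $\ell$, cut each line into $L/\ell$ consecutive *windows* of $\ell$ edges. Let $W_t(x,\ell)$ be the window of $t$ that contains its edge of index $x_t$.

A selection $x$ is *regular* if, for every scale $\ell$, line $t$ and edge $e\in t$,
$$\sum_{t'\ne t:\ e\in W_{t'}(x,\ell)}|t\cap t'|\le2\varepsilon\ell. \tag{2}$$

**Lemma 3.2.** *At least half of the $L^n$ selections are regular.*

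**Proof.** Choose $x$ uniformly at random. If $e\in t'$, then $e\in W_{t'}(x,\ell)$ with probability $\ell/L$. By Lemma 3.1, the left-hand side of (2) is a sum of independent terms in $[0,L^{1/3}]$, with mean at most $\varepsilon\ell$. By the Chernoff bound, (2) fails with probability at most
$$\exp\bigl(-\varepsilon\ell/(3L^{1/3})\bigr)\le\exp(-\varepsilon L^{1/60}/3).$$
There are at most $L^6$ conditions, and $L$ is large. □

### 3.3. Pairs with a given total load

For a bounded nonempty set $Y\subseteq\mathbb R^d$, let $\omega(Y)=\mathbb E\sup_{y\in Y}\xi\cdot y$, where $\xi$ is a standard Gaussian vector. This *Gaussian width* is monotone under inclusion, invariant under translation and negation, and additive under Minkowski sums. We use two classical facts.

(a) *If $\|g(i)-g(i')\|_2^2\le\tau|i-i'|$ for all $i,i'\in[\ell]$, then $\omega(\{g(i):i\in[\ell]\})\le\sqrt{\tau\ell}$.*

Indeed, by the Sudakov–Fernique inequality [20], the expected maximum of a centered Gaussian process is monotone in the variances of its increments. Compare $\xi\cdot g(i)$ with $\sqrt\tau$ times a standard Brownian motion. The latter motion has expected maximum $\sqrt{2\ell/\pi}$ on $[0,\ell]$.

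(b) *Every bounded nonempty measurable set $U\subseteq\mathbb R^d$ satisfies $\operatorname{vol}(U)^{1/d}\le6\,\omega(U)/d$.*

Urysohn's inequality [21] states that $(\operatorname{vol}(U)/v_d)^{1/d}\le\omega(U)/\mathbb E\|\xi\|_2$, where $v_d$ is the volume of the unit ball. Now use $v_d^{1/d}\le\sqrt{2\pi e/d}$ and $\mathbb E\|\xi\|_2\ge\sqrt{2d/\pi}$.

A pair of selections $(x,y)$ is *separated* if $W_t(x,L^{19/20})=W_t(y,L^{19/20})$ for at most $n/20$ lines $t$.

**Lemma 3.3.** *For every $v\in\mathbb Z^{E_0}$, at most $L^{19n/20}$ separated pairs of regular selections satisfy $A(x)+A(y)=v$.*

**Proof.** First fix all the windows of $x$ and $y$ at the largest scale. There are $L^{2n/20}$ choices. Let $T_0$ be the set of lines on which the two windows coincide. We may assume $|T_0|\le n/20$. Fix $x_t$ and $y_t$ for $t\in T_0$, in at most $L^{2n/20}$ ways.

The remaining coordinates of $(x,y)$ are indexed by $J=(T\setminus T_0)\times\{1,2\}$. Write $t_\alpha$ for the line of $\alpha\in J$. Let $Y\subseteq\mathbb Z^J$ be the set of values that these coordinates take in the pairs being counted.

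An *$\ell$-cube* is a product of intervals $[\ell q_\alpha,\ell(q_\alpha+1))$, $\alpha\in J$, with integers $q_\alpha$. The set $Y$ lies in one $L^{19/20}$-cube. We claim that, for every scale $\ell$,
$$\text{the points of $Y$ in one $\ell$-cube meet at most $12^{|J|}$ of the $(\ell/D)$-cubes.} \tag{3}$$

Take an $\ell$-cube that meets $Y$. It determines a window $W_\alpha$ of $\ell$ edges on $t_\alpha$ for each $\alpha\in J$. These are windows of two regular selections. The two windows on the same line are disjoint, because that line is not in $T_0$.

Translate the cube to $[0,\ell)^J$, and let $Y'$ be the translated set of points of $Y$ in it. Write $W_\beta[i]$ for the first $i$ edges of $W_\beta$. The edges preceding each window contribute a fixed load. Hence the sum over $\beta$ of the incidence vectors of $W_\beta[r_\beta]$ is the same for all $r\in Y'$. Adding its coordinates over the edges of $W_\alpha$ gives
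$$r_\alpha+\sum_{\beta\ne\alpha}|W_\alpha\cap W_\beta[r_\beta]|=f_\alpha ,$$
where $f_\alpha$ does not depend on $r$.

Let $g_\beta(i)\in\mathbb R^J$ have coordinate $|W_\alpha\cap W_\beta[i]|$ at each $\alpha\ne\beta$, and 0 at $\beta$. The equations above read
$$r=f-\sum_{\beta\in J}g_\beta(r_\beta)\qquad\text{for all }r\in Y'. \tag{4}$$

For $i<i'$, put $I=W_\beta[i']\setminus W_\beta[i]$. The other window on $t_\beta$ does not meet $I$. Applying (2) to both selections, we obtain
$$\|g_\beta(i')-g_\beta(i)\|_2^2=\sum_{\alpha\ne\beta}|W_\alpha\cap I|^2\le\sum_{e\in I}\ \sum_{\alpha\ne\beta:\ e\in W_\alpha}|t_\alpha\cap t_\beta|\le4\varepsilon\ell|I|=\frac{\ell}{D^2}(i'-i).$$
By (a), the range of each $g_\beta$ has width at most $\ell/D$. Thus (4) gives $\omega(Y')\le|J|\ell/D$.

The union $U$ of the $(\ell/D)$-cubes that meet $Y'$ lies in $Y'+[-\ell/D,\ell/D]^J$. Therefore $\omega(U)\le2|J|\ell/D$, and (b) gives $\operatorname{vol}(U)\le(12\ell/D)^{|J|}$. This proves (3).

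There are $12\kappa$ steps from the largest scale to the smallest, and $|J|\le2n$. By (3), the number of $L^{7/20}$-cubes that meet $Y$ is at most
$$12^{24\kappa n}\le D^{\kappa n}=L^{n/20}.$$
Each contains at most $L^{14n/20}$ integer points. Together with the initial choices, this gives at most $L^{(2+2+1+14)n/20}$ pairs. □

### 3.4. Selections with the same profile

The *profile* of a selection $x$ consists of two multisets of size $n$. The first contains the last nodes of the chosen segments. The second contains the pairs $(j,x_t)$, where $j$ is the slope of $t$.

Put $\rho=L^{1/(80\theta)}$. A pair $(x,y)$ is *exceptional* if some selection $x'$ satisfies
$$\Bigl\|\tfrac12\bigl(A(x)+A(y)\bigr)-A(x')\Bigr\|_\infty\le\rho .$$

**Theorem 3.4.** *There is a nonempty set $X$ of selections, all with the same profile, such that at most a fraction $L^{-n/500}$ of the pairs in $X\times X$ are exceptional.*

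**Proof.** For a uniformly random pair of selections, the windows at the largest scale coincide on each line independently, with probability $L^{-1/20}$. So at most $2^nL^{2n-n/400}$ pairs are not separated.

For an exceptional pair, the integer vector $A(x)+A(y)$ has at most $L^n(4\rho+1)^{|E_0|}$ possible values. For large $L$ we have $4\rho+1\le\rho^2$, and this number is at most $L^{n+n/40}$. By Lemma 3.3, the number of exceptional pairs of regular selections is at most
$$2^nL^{2n-n/400}+L^{n+n/40}L^{19n/20}\le4^nL^{2n-n/400}.$$

A set of $a$ elements has at most $2^{n+a}$ multisets of size $n$. Since $|V_0|\le\theta n$ and $s^3L\le n$, there are at most $2^{(\theta+3)n}$ profiles. By Lemma 3.2, some profile is shared by at least $2^{-(\theta+4)n}L^n$ regular selections. Let $X$ be the set of these selections.

The fraction of exceptional pairs in $X\times X$ is at most $2^{(2\theta+10)n}L^{-n/400}$. This is at most $L^{-n/500}$ for large $L$. □

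## 4. The number of integer variables in a complete formulation

### 4.1. Hub instances

The following construction is used here and in Section 5. Take disjoint connected graphs $G_1,\dots,G_B$ with positive costs, called *blocks*. Add a *hub*, joined by a *spoke* to every node of every block. Add the depot, joined only to the hub by the *bridge*. None of these edges is required. All spokes have the same cost $\Lambda$, greater than the total cost of the blocks.

The required edges are new pendant edges of cost 1. For some integer $\mu$, each block has $2\mu$ *stops*, attached to nodes of that block, and $\mu$ *tickets*, attached to the hub.

A *packing* is a partition of the required edges into $\mu$ sets of demand exactly $C$. We assume that:

- a packing exists;
- every set of required edges of demand $C$ consists of two stops and one ticket from each block.

In particular $K^*=\mu$. A packing pairs up the stops of each block. Its *length* is the sum, over all these pairs, of the distance in the block between the two nodes of attachment.

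**Lemma 4.1.** *If the bridge is sufficiently expensive, the optimal vectors are exactly the following.*

(i) *Outside the blocks, $z$ equals $2\mu$ on the bridge and 1 on each pendant edge. On the spoke to a node $v$, it equals the number of stops attached to $v$.*

(ii) *On the block edges, $z$ is a sum of incidence vectors of shortest paths, one for each pair of stops in a packing of minimum length.*

**Proof.** At least $\mu$ routes must cross the bridge, each at least twice. A packing gives a solution with exactly $2\mu$ crossings. Make the bridge cost exceed the cost of the rest of that solution. Then every optimal solution has exactly $2\mu$ crossings. It therefore has $\mu$ routes of load $C$, which define a packing.

Consider a route whose stops in a block are attached to $u$ and $v$. It traverses the spokes of that block a positive even number of times. With four or more traversals it pays at least $4\Lambda>2\Lambda+\operatorname{dist}(u,v)$. With two, it must travel between $u$ and $v$ inside the block.

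So the route pays at least $2\Lambda+\operatorname{dist}(u,v)$ on the block and its spokes. Equality holds exactly when it uses the spokes to $u$ and $v$ and a shortest path between these nodes. Each pendant edge must also be deadheaded at least once. For any packing these bounds can all be attained together, and the lemma follows. □

### 4.2. The lower bound

**Theorem 4.2.** *There are constants $\gamma>0$ and $K_0$ such that, for all integers $m\ge K\ge K_0$, some CARP instance with positive costs, at most $m$ edges and $K^*\le K$ has the following property.*

*If a model has fewer than $\gamma m\log K$ integer variables and all optimal vectors are among its solutions, then it has a solution $z^*$ whose cost is the CARP optimum and which satisfies*
$$\|z^*-z\|_\infty>K^\gamma\qquad\text{for every optimal vector }z .$$
*In particular, every complete model of this instance has at least $\gamma m\log K$ integer variables.*

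**Proof.** We first encode the profile of the set $X$ of Theorem 3.4 in a single block $G_0$, with $\mu=n$.

Define $\varphi(v)=\sum_{i=1}^7v_i(2L)^{i-1}$ for $v\in\mathbb Z^7$. If $\|v\|_\infty<2L$, then $|\varphi(v)|<(2L)^7$, and $\varphi(v)=0$ only for $v=0$. Put $Z=8(2L)^7$ and $C_0=31Z$. Create the following required edges, counting the members of the profile with their multiplicities.

| One edge for each | Kind | Attached to | Demand |
|---|---|---|---|
| line $(j,h)$ | stop | $(0,h)$ | $9Z+\varphi(j,0,h)$ |
| node $(a,h')$ of the profile | stop | $(a,h')$ | $10Z+\varphi(\mathbf 0,-a,-h')$ |
| pair $(j',a')$ of the profile | ticket | the hub | $12Z+\varphi(-j',a',\Delta_{j'}(a'))$ |

Each value of $\varphi$ in the table is smaller than $Z/8$ in absolute value. A set of demand $C_0$ therefore has three edges, whose coefficients of $Z$ add up to 31. This forces one edge from each row. The three arguments of $\varphi$ have a sum with all entries smaller than $2L$ in absolute value. Hence the triple has demand $C_0$ if and only if
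$$j=j',\qquad a=a',\qquad h'=h+\Delta_j(a).$$
These equations say that the two stops are at the ends of an initial segment of the line $(j,h)$, and that the ticket records its slope and number of edges.

Thus each partition into sets of demand $C_0$ gives a selection with the prescribed profile, and each such selection arises in this way. Since $X$ is nonempty, the total demand is $nC_0$.

Now take $B$ copies of this block, each with its own stops and tickets. Multiply the demands of copy $i$ by $(nC_0+1)^{i-1}$, and put
$$C=C_0\sum_{i=1}^B(nC_0+1)^{i-1}.$$
Representations in base $nC_0+1$ are unique. So a set has demand $C$ exactly when its unscaled demand in every copy is $C_0$. We obtain a hub instance with $K^*=n$, and choose the bridge cost as in Lemma 4.1.

By Lemma 3.1(i), all packings have the same length, and the shortest path for each pair of stops is unique. By Lemma 4.1, the optimal vectors agree outside the blocks. On the blocks they are exactly the vectors
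$$\bigl(A(x^1),\dots,A(x^B)\bigr),\qquad\text{where every $x^i$ has the prescribed profile.} \tag{5}$$

Let $P$ be a model with $k$ integer variables that has all these vectors among its solutions. We use the parity argument of the midpoint lemma [11] in a counting form.

For each $\mathbf x\in X^B$, choose a point $(z(\mathbf x),u(\mathbf x),w(\mathbf x))\in P$, where $z(\mathbf x)$ is the optimal vector given by (5) and $w(\mathbf x)$ is integer. Draw $\mathbf x$ and $\mathbf y$ independently and uniformly from $X^B$. By the Cauchy–Schwarz inequality,
$$\Pr\bigl[w(\mathbf x)\equiv w(\mathbf y)\pmod 2\bigr]\ge2^{-k}.$$
By Theorem 3.4, the probability that all $B$ pairs $(x^i,y^i)$ are exceptional is at most $L^{-Bn/500}$.

Suppose that
$$k<\frac{Bn}{500}\log L. \tag{6}$$
Then there are $\mathbf x$ and $\mathbf y$ with $w(\mathbf x)\equiv w(\mathbf y)\pmod 2$ for which some pair $(x^i,y^i)$ is not exceptional. The midpoint of their two points lies in $P$, and its $w$ coordinates are integer. Hence $z^*=\frac12(z(\mathbf x)+z(\mathbf y))$ is a solution of the model, and its cost is the CARP optimum. By (5), it differs from each optimal vector by more than $\rho$ on some edge of block $i$.

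It remains to choose the parameters. Take the largest $\kappa$ with $(\theta+4)n\le K$. By (1), increasing $\kappa$ by one multiplies $n$ by at most $8D^{80}$. So $n$ is at least a constant times $K$. If $K_0$ is large enough, then $\kappa$ is as large as Section 3 requires, and $L\ge n^{1/4}\ge K^{1/5}$.

Take $B=\lfloor m/((\theta+4)n)\rfloor\ge1$. The instance has at most $B(\theta+3)n+1\le m$ edges, and $Bn\ge m/(2(\theta+4))$. With
$$\gamma=\frac1{5000(\theta+4)},$$
the inequality $k<\gamma m\log K$ implies (6), and $\rho\ge K^{1/(400\theta)}\ge K^\gamma$. □

Theorems 2.2 and 4.2 together give the order $\Theta(m\log K)$.

The paths used in the proof are unique shortest paths. The lower bound therefore also applies to formulations that fix one shortest path between each pair of nodes in advance. It does not rely on large numbers either: the instances with $B=1$ have polynomially bounded costs and demands, and need $\Omega(m\log m)$ integer variables.

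## 5. Aggregated models that give the optimal value

A cutting plane algorithm might still compute the optimal value without describing the optimal solutions. The convex hull of the feasible vectors does so, for example. We now bound the size of any linear model of this kind in the aggregated variables.

Fix the graph, the demands and the capacity. An *aggregated linear model* is a system of linear equations and inequalities in $z$ and any number of continuous variables. Let $Q$ be the projection of its polyhedron onto $z$. The solutions of the model are the integer vectors of $Q$, or only its even vectors if parity is imposed. Both versions are allowed. The model is *exact in value* if, for every positive cost vector, the minimum over its solutions is attained and equals the CARP optimum.

Let $\Pi$ be the perfect matching polytope of the complete graph on an even number $\nu$ of nodes. As usual, $\delta(U)$ is the set of edges with exactly one endpoint in $U$, and $q(F)=\sum_{e\in F}q_e$. We use three known results.

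(c) $\Pi$ is described by $q\ge0$, the equations $q(\delta(v))=1$, and the inequalities $q(\delta(U))\ge1$ for $|U|$ odd (Edmonds; see [22]).

(d) A polytope defined by degree equations and bounds on the edge variables, all with integer data, has half-integral vertices [22].

(e) Suppose that a polytope contains $\Pi$, and that its points satisfy $q(\delta(v))=1$ for all nodes $v$ and $q(\delta(U))\ge\frac12$ for all $U$ of odd size. Then every linear system that projects onto it has $2^{\Omega(\nu)}$ inequalities [15, Theorem 3.1, with parameter $\frac12$].

**Theorem 5.1.** *There are graphs with arbitrarily large numbers $m$ of edges, and with polynomially bounded demands and capacity, for which every aggregated linear model that is exact in value has $2^{\Omega(m^{1/3})}$ inequalities.*

**Proof.** Let $\nu\ge10$ be even. Put $N=8\nu^2$, $Z=100N^3$ and $a_i=3N^2i+i^2$ for $i=1,\dots,N$. The equation $a_i+a_j=2a_l$ implies $i+j=2l$ and $i^2+j^2=2l^2$, and hence $i=j=l$.

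Build a hub instance whose only block is the complete graph on $\nu$ nodes, with $C=13Z$ and $\mu=N\nu/2$. For each $i$, attach a stop of demand $4Z+a_i$ to every node of the block, and create $\nu/2$ tickets of demand $5Z-2a_i$. The sets of demand $C$ are exactly those with two stops and one ticket of the same index $i$. A packing thus amounts to one perfect matching for each $i$. The graph has $m=\Theta(\nu^3)$ edges.

Let $f$ be the vector of values outside the block given in Lemma 4.1(i). For a model that is exact in value, define
$$Q'=\{q\ge0:\ (Nq,f)\in Q,\ \ q(\delta(v))=1\text{ for all }v\}.$$
Here and below, $q$ and all cuts refer to the edges of the block. For each choice of block costs, we set the other costs as in Lemma 4.1.

*Step 1: $\Pi\subseteq Q'$.* Let $M$ be a perfect matching with incidence vector $\chi^M$. Give cost 1 to its edges and cost 2 to the other block edges, and call the full cost vector $c$. By Lemma 4.1, the only optimal vector is $z^M=(N\chi^M,f)$.

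Since $c$ is positive, only finitely many feasible vectors have cost below any given bound. So $z^M$ remains optimal for all $c'$ close to $c$. Let $\tilde z$ be an optimal solution of the model for $c$. Exactness gives $c'\cdot(\tilde z-z^M)\ge0$ for all such $c'$, with equality at $c'=c$. This forces $\tilde z=z^M$. Thus $\chi^M\in Q'$, and $\Pi\subseteq Q'$ by convexity.

*Step 2: every $q\in Q'$ satisfies $q(\delta(U))\ge\frac12$ for $|U|$ odd.* Let $q^0$ have all entries equal to $1/(\nu-1)$, and put
$$y=N\bigl((1-1/\nu)q+q^0/\nu\bigr).$$
Apply (d) with degrees $N/4$ and bounds $\lfloor y_e/4\rfloor$ and $\lceil y_e/4\rceil$. This polytope contains $y/4$. Multiplying one of its vertices by 4 gives a vector $y'\ge0$ with even integer entries, all degrees equal to $N$, and $\|y'-y\|_\infty\le4$. Write
$$y'/N=(1-1/\nu)q+q'/\nu,\qquad\text{where }q'=q^0+\nu(y'-y)/N. \tag{7}$$

The vector $q'$ has all degrees equal to 1 and all entries at least $1/(2\nu)$. A cut with at least three nodes on each side has at least $3(\nu-3)\ge2\nu$ edges. Hence $q'\in\Pi$ by (c). By Step 1 and (7), $(y',f)\in Q$. This vector is even, because its entries differ from those of $z^M$ by even numbers. It is therefore a solution of the model.

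Now give cost 2 to the edges of $\delta(U)$ and cost 1 to the other block edges. The minimum length of a packing is $N\nu/2+N$, while $y'$ costs $N\nu/2+y'(\delta(U))$. Exactness and Lemma 4.1 give $y'(\delta(U))\ge N$. Since $q'(\delta(U))\le\nu/2$, it follows from (7) that $q(\delta(U))\ge\frac12$.

The polytope $Q'$ thus satisfies the assumptions of (e). It is described by the system of the model, further equations and $\binom\nu2$ further inequalities. So the model has $2^{\Omega(\nu)}$ inequalities. □

## 6. Concluding remarks

The aggregated relaxation of [5] cannot be completed by valid inequalities, even with parity enforced. On general graphs it cannot be completed by a bounded number of additional integer variables per edge and node either. For positive costs, the worst-case requirement is $\Theta(\log K)$ variables per edge, compared with one in the aggregated model and order $K$ in the vehicle-indexed model. All required edges in Sections 4 and 5 are pendant, so they can be replaced by customers at their free ends. Both lower bounds therefore also hold for capacitated vehicle routing on a general graph, with variables that count edge traversals.

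These are worst-case results, and they do not conflict with the quality of the aggregated bound in practice. The constant $\gamma$ is extremely small, and the model of Theorem 2.2 may have exponentially many constraints. Theorem 4.2 concerns models that keep every optimal aggregated vector. For models that keep only one for each cost vector, Theorems 2.1 and 5.1 cover the aggregated variables, but not arbitrary additional integer variables. Finally, the instances of Theorem 4.2 use non-planar graphs and unequal demands. We do not know whether $O(m)$ integer variables suffice on planar graphs or for unit demands.

## References

[1] Golden BL, Wong RT. Capacitated arc routing problems. Networks 1981;11:305–15.

[2] Belenguer JM, Benavent E. The capacitated arc routing problem: valid inequalities and facets. Computational Optimization and Applications 1998;10:165–87.

[3] Baldacci R, Maniezzo V. Exact methods based on node-routing formulations for undirected arc-routing problems. Networks 2006;47:52–60.

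[4] Longo H, Poggi de Aragão M, Uchoa E. Solving capacitated arc routing problems using a transformation to the CVRP. Computers & Operations Research 2006;33:1823–37.

[5] Belenguer JM, Benavent E. A cutting plane algorithm for the capacitated arc routing problem. Computers & Operations Research 2003;30:705–28.

[6] Bode C, Irnich S. Cut-first branch-and-price-second for the capacitated arc-routing problem. Operations Research 2012;60:1167–82.

[7] Bartolini E, Cordeau JF, Laporte G. Improved lower bounds and exact algorithm for the capacitated arc routing problem. Mathematical Programming 2013;137:409–52.

[8] Ozbaygin G, Karasan O, Yaman H. New exact solution approaches for the split delivery vehicle routing problem. EURO Journal on Computational Optimization 2018;6:85–115.

[9] Carr RD, Simonetti N. A new integer programming formulation of the graphical traveling salesman problem. Proceedings of IPCO, 2021.

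[10] Walter M. The graphical traveling salesperson problem has no integer programming formulation in the original space. Operations Research Letters 2021;49:623–4.

[11] Lubin M, Vielma JP, Zadik I. Mixed-integer convex representability. Mathematics of Operations Research 2022;47:720–49. arXiv:1706.05135.

[12] Hildebrand R, Weismantel R, Zenklusen R. Extension complexity lower bounds for mixed-integer extended formulations. Proceedings of SODA, 2017. arXiv:1611.00707.

[13] Cevallos A, Weltge S, Zenklusen R. Lifting linear extension complexity bounds to the mixed-integer setting. Proceedings of SODA, 2018. arXiv:1712.02176.

[14] Schade J, Sinha M, Weltge S. Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. arXiv:2308.16711, 2023.

[15] Braun G, Pokutta S. The matching problem has no fully polynomial size linear programming relaxation schemes. IEEE Transactions on Information Theory 2015;61:5754–64. arXiv:1403.6710.

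[16] Rothvoss T. The matching polytope has exponential extension complexity. Journal of the ACM 2017;64(6):41.

[17] Christ T, Pálvölgyi D, Stojaković M. Consistent digital line segments. Discrete & Computational Geometry 2012;47:691–710.

[18] Bodwin G, Hoppenworth G. Folklore sampling is optimal for exact hopsets: confirming the √n barrier. Proceedings of FOCS, 2023.

[19] Bodwin G, Deng C, Gao J, Hoppenworth G, Upadhyay J, Wang C. The discrepancy of shortest paths. Proceedings of ICALP, 2024.

[20] Vershynin R. High-dimensional probability. Cambridge: Cambridge University Press, 2018.

[21] Pisier G. The volume of convex bodies and Banach space geometry. Cambridge: Cambridge University Press, 1989.

[22] Schrijver A. Combinatorial optimization: polyhedra and efficiency. Berlin: Springer, 2003.
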